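\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\real}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
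\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\blambda}{\boldsymbol{\lambda}}

\begin{document}

\title{The Limits of Partitioning in Two-Stage Adaptive Linear Optimization with Ellipsoidal Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Partitioning methods verify a first-stage decision by dividing the uncertainty set, or the dual feasible set, into $K$ convex cells and using an affine rule on each. We bound what any such method can gain for linear problems with fixed continuous recourse, a nonempty dual set, and ellipsoidal uncertainty in the right-hand side. Whatever an arbitrary convex partition of either set verifies, a single affine rule verifies on the ellipsoid shrunk by a factor $O(\log K)$. This holds for every instance and in every dimension, and for the uncertainty set it is tight up to a factor $O(\log\log K)$. For joint primal--dual partitions the factor is $O(\log K)$ if the cells come from a splitting tree, and $O(\log^2K)$ in general. The main tool is a geometric theorem: every partition of a convex body into $K$ convex cells extends to a surrounding polyhedron with $K^{O(\log K)}$ facets. Disjointness is essential, since overlapping primal--dual cells can gain a factor $\Omega(K)$.
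\end{abstract}

\section{Introduction}

In two-stage \emph{adaptive optimization}, a plan is fixed before the data are known, and a corrective action is chosen afterwards. The linear model with uncertainty in the right-hand side is
\begin{equation}\label{eq:problem}
\min_{\bx\in X}\ \ba^T\bx+\max_{\bu\in U}\ \min_{\by\in Y(\bx,\bu)}\bb^T\by,
\qquad
Y(\bx,\bu)=\{\by\ge\bzero:\bA\bx+\bB\by+\bC\bu\ge\bc\}.
\end{equation}
Here $U\subset\real^l$ is convex and compact, and the recourse $\by$ is continuous. The set $X$ is arbitrary and may impose integrality. We call a pair $(\bx,\theta)$ \emph{valid on $U$} if every $\bu\in U$ admits some $\by\in Y(\bx,\bu)$ with $\bb^T\by\le\theta$. Verifying validity is the hard step in solving Problem~\eqref{eq:problem}.

We make no assumption on the signs of the data, and we do not require relatively complete recourse. Our two assumptions are as follows.

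\begin{assumption}[Dual feasibility]\label{ass:dual}
The set $W=\{\bw\ge\bzero:\bB^T\bw\le\bb\}$ is nonempty.
\end{assumption}

\begin{assumption}[Inscribed ellipsoid]\label{ass:ball}
The set $U$ contains an $l$-dimensional ellipsoid, and coordinates are chosen so that this ellipsoid is the Euclidean unit ball $\ball$.
\end{assumption}

Assumption~\ref{ass:dual} rules out a second-stage cost of $-\infty$. Our conclusions are stated in terms of the ellipsoid in Assumption~\ref{ass:ball}, so the case of main interest is $U=\ball$.

The standard tractable proof of validity is a single affine rule $\by(\bu)$ \citep{BGGN04}. A pair that is valid on $\ball$ always has such a rule on $\ball/l$, by interpolation on an inscribed simplex as in \citet{BG12}. The order of the factor $l$ cannot be improved (Section~\ref{sec:tight}). Partitioning is meant to recover this loss. \citet{BD16} and \citet{PdH16} split $U$ repeatedly and fit an affine rule to each cell. \citet{BS18} build on the dual formulation of \citet{BdR16} and split $W$ instead. Their \emph{Dual Basis Cuts} (DBC) algorithm is the exact feasibility oracle in their extension of column-and-constraint generation. In their experiments, both kinds of partitioning reach a rough bound quickly and then improve it slowly. In their unit commitment example, verification takes most of the running time.

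These observations leave open whether better cells would help. One could change the splitting rule, alternate between primal and dual splits, or abandon trees and optimize over all convex partitions. \citet{EG18} show that polynomially many pieces do not substantially improve on \emph{static} rules in the worst case, in a model with uncertain constraint coefficients. \citet{BEG20} construct piecewise affine rules with exponentially many implicit pieces, and point out the lack of performance guarantees for adaptive partitioning. Lower bounds for branching on general disjunctions are known in integer programming \citep{DDM23}, but they concern trees and particular instances.

The geometric question behind ours is how large a ball one of the cells must contain. \citet{Kadets05} proves that if $K$ convex sets cover $\ball$, then one of them contains a ball of radius $1/K$. Parallel slabs show that this is sharp. \citet{Raja24} considers balls of finite codimension in Hilbert space and constructs covers in which these are small too. \citet{AK12} extend Kadets' inequality to other convex bodies for a restricted class of partitions. They reach arbitrary partitions in the plane, where they show that every convex partition of a body extends to the whole plane.

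This paper makes three contributions.
\begin{enumerate}
\item Under Assumptions~\ref{ass:dual} and~\ref{ass:ball}, a pair verified on $U$ by a convex partition with $K$ cells has a single affine rule on $\ball/\rho$, with $\rho$ as in Table~\ref{tbl:bounds} (Theorem~\ref{thm:main}). The bounds apply to each instance and each first-stage decision, and they do not depend on the dimension.
\item In every dimension, a partition of a convex body into $K$ convex cells extends to a polyhedron with $K^{O(\log K)}$ facets that contains the body (Theorem~\ref{thm:extension}). It follows that every convex partition of $\ball$ has a cell containing a ball of radius $\Omega(1/\log K)$ and codimension $O(\log K)$ (Theorem~\ref{thm:cell}).
\item The first and third bounds in Table~\ref{tbl:bounds} are tight up to a factor $O(\log\log K)$. If joint cells may overlap, the gain can be linear in $K$ (Section~\ref{sec:examples}).
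\end{enumerate}
For sets that are far from every ellipsoid, such as a box, our results do not give a polylogarithmic bound on the gain (Remark~\ref{rem:scope}).

\begin{table}[h]
\centering
\caption{The largest shrinking factor $\rho$ needed to replace $K\ge27$ cells by one affine rule when $U=\ball$.}\label{tbl:bounds}
\begin{tabular}{|l|c|c|}
\hline
Cells & Upper bound & Lower bound\\
\hline
Any convex partition of $U$ & $16\ln(2K)$ & $\Omega(\log K/\log\log K)$\\
Any convex partition of $W$ & $34\ln(2K)$ & --\\
Any splitting tree on $U\times W$ & $320\ln(2K)$ & $\Omega(\log K/\log\log K)$\\
Any convex partition of $U\times W$ & $320\ln^2(2K)$ & $\Omega(\log K/\log\log K)$\\
Overlapping cells in $U\times W$ & -- & $K/64$\\
\hline
\end{tabular}
\end{table}

{\noindent\bf Paper structure:}
Section~\ref{sec:cert} defines the certificates that partitioning methods produce and gives a criterion for the existence of one affine rule. Section~\ref{sec:main} states the main theorem, develops its two geometric tools, and proves it. Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conclusions} concludes.

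{\noindent\bf Notations:}
Vectors and matrices are set in boldface. We write $\be$ for the vector of ones, $\be_i$ for the $i$th unit vector, and $\norm{\cdot}$ for the Euclidean norm. The symbol $\ball$ denotes the closed unit ball of the space at hand. Throughout, $\kappa=\ln(2K)$, so that $\kappa\ge\ln2$.

\section{Partition Certificates}\label{sec:cert}

This section places primal and dual partitioning in a common form. It then describes the obstruction to a single affine rule.

\subsection{Description of the Certificates}

Fix $(\bx,\theta)$. A map $\by(\cdot)$ is a \emph{rule on} a set $P\subseteq\real^l$ if $\by(\bu)\in Y(\bx,\bu)$ and $\bb^T\by(\bu)\le\theta$ for all $\bu\in P$. Define
\begin{equation*}
f(\bu,\bw)=\theta+\bw^T(\bA\bx+\bC\bu-\bc).
\end{equation*}
By linear programming duality and Assumption~\ref{ass:dual}, the pair is valid on $U$ if and only if $f\ge0$ on $U\times W$.

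A \emph{product certificate} on a convex set $P\subseteq U\times W$ is an identity
\begin{equation}\label{eq:product}
f=\sum_j\alpha_j\beta_j\quad\text{on }P,
\end{equation}
where the sum is finite and all $\alpha_j,\beta_j$ are affine functions that are nonnegative on $P$. This is the first level of the reformulation-linearization technique \citep{SA92}, with every valid linear inequality available.

A \emph{convex partition} of a convex set is a finite family of pairwise disjoint convex sets, called cells, whose union is that set. It is \emph{extendable} if it is the restriction of a convex partition of the affine hull with the same number of cells. We consider three kinds of certificates with $K$ cells.
\begin{itemize}
\item A \emph{primal certificate} is a convex partition of $U$ with an affine rule on each cell.
\item A \emph{dual certificate} is a convex partition $W_1,\dots,W_K$ of $W$ with a product certificate on each $U\times W_p$, in which every $\alpha_j$ depends only on $\bu$ and every $\beta_j$ only on $\bw$.
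\item A \emph{joint certificate} is a convex partition of $U\times W$ with a product certificate on each cell. The cells need not be Cartesian products.
\end{itemize}

Dual certificates are joint certificates. So are primal ones, because an affine rule gives
\begin{equation*}
f=\big[\theta-\bb^T\by(\bu)\big]+\by(\bu)^T(\bb-\bB^T\bw)+\big(\bA\bx+\bB\by(\bu)+\bC\bu-\bc\big)^T\bw .
\end{equation*}
Similarly, when $U=\{\bu\ge\bzero:\bD\bu\le\bd\}$, the affine dual rule $\blambda(\bw)$ that DBC computes on a cell gives
\begin{equation*}
f=\big[\theta-(\bc-\bA\bx)^T\bw-\bd^T\blambda(\bw)\big]+(\bd-\bD\bu)^T\blambda(\bw)+\bu^T\big(\bC^T\bw+\bD^T\blambda(\bw)\big).
\end{equation*}
Hence DBC produces a dual certificate, once each of its primary cells is intersected with the cell being split. All these notions are invariant under affine changes of the coordinates $\bu$.

\begin{remark}
Algorithms usually return closed cells that are full-dimensional in their domain and have disjoint relative interiors. Such cells can be trimmed to a convex partition. Separate each pair by a hyperplane, and fix a relative interior point of the domain that lies on none of these hyperplanes. Assign every point to the cell that it enters when moved slightly towards the fixed point. Each trimmed cell is then the intersection of the domain with open or closed halfspaces, and it lies in the original cell.

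By a \emph{splitting tree} we mean a recursive splitting by hyperplanes or Voronoi diagrams. Its partition is extendable, because each split is defined on the whole space. Redundant hyperplanes and sites are omitted.
\end{remark}

\subsection{A Criterion for a Single Affine Rule}

The next lemma says that the failure of affine rules on a ball is witnessed by an ellipsoid inside $W$, whatever the shape of $W$. It is a form of the known duality between affine rules and linearized bilinear programs \citep{AD21,Leclere26}. We prove the version that we need.

\begin{lemma}\label{lem:farkas}
Let Assumption~\ref{ass:dual} hold, let $(\bx,\theta)$ be valid on $\ball$, and let $\Lambda>0$. Suppose that
\begin{equation}\label{eq:trace}
|\tr(\bC^T\bM)|\le\Lambda f(\bzero,\bw^\circ)
\end{equation}
for every affine map $\omega(\bz)=\bw^\circ+\bM\bz$ on $\real^l$ with $\omega(\ball)\subseteq W$. Then there is an affine rule on $r\ball$ for every $0<r<1/(2\Lambda+1)$.
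\end{lemma}

\begin{proof}
Put $R=1/(2\Lambda+1)$. Choose a finite set $V\ni\bzero$ with $r\ball\subseteq\conv V\subseteq R\ball$. It suffices to find an affine rule on $V$, so suppose that there is none. By Farkas' lemma there are nonnegative multipliers $(\bw^{\bv},\bs^{\bv},t^{\bv})$, $\bv\in V$, such that
\begin{align}
\sum_{\bv\in V}\phi(\bv)\big(\bB^T\bw^{\bv}+\bs^{\bv}-t^{\bv}\bb\big)&=\bzero
\quad\text{for every affine }\phi:\real^l\to\real,\label{eq:f1}\\
\sum_{\bv\in V}\big[t^{\bv}\theta+(\bw^{\bv})^T(\bA\bx+\bC\bv-\bc)\big]&<0.\label{eq:f2}
\end{align}
Take any $\bar\bw\in W$. Adding a small positive multiple of $(\bar\bw,\bb-\bB^T\bar\bw,1)$ to the multipliers of $\bv=\bzero$ preserves both relations. We may therefore scale so that $\sum_{\bv}t^{\bv}=1$.

Let $\bar\bu=\sum_{\bv}t^{\bv}\bv\in R\ball$, and define
\begin{equation*}
\phi_{\bz}(\bv)=1+\frac{\bz^T(\bv-\bar\bu)}{2R},
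\qquad
\omega(\bz)=\sum_{\bv\in V}\phi_{\bz}(\bv)\bw^{\bv}=:\bw^\circ+\bM\bz .
\end{equation*}
For $\bz\in\ball$ we have $\phi_{\bz}\ge0$ on $V$ and $\sum_{\bv}\phi_{\bz}(\bv)t^{\bv}=1$. Thus \eqref{eq:f1} gives $\omega(\bz)\in W$. Inequality \eqref{eq:f2} now reads
\begin{equation*}
f(\bar\bu,\bw^\circ)+2R\tr(\bC^T\bM)<0 .
\end{equation*}
Since the pair is valid on $\ball$,
\begin{equation*}
f(\bar\bu,\bw^\circ)=(1-R)f(\bzero,\bw^\circ)+Rf(\bar\bu/R,\bw^\circ)\ge(1-R)f(\bzero,\bw^\circ).
\end{equation*}
As $(1-R)/(2R)=\Lambda$, we obtain $-\tr(\bC^T\bM)>\Lambda f(\bzero,\bw^\circ)$, which contradicts \eqref{eq:trace}.
\end{proof}

\section{Bounding the Gain from Partitioning}\label{sec:main}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:dual} and~\ref{ass:ball} hold, and let $(\bx,\theta)$ have a certificate with $K$ cells. Then $(\bx,\theta)$ has a single affine rule on $\ball/\rho$, where
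\begin{enumerate}[label=(\roman*)]
\item $\rho=16\ln(2K)$ for a primal certificate;
\item $\rho=34\ln(2K)$ for a dual certificate;
\item $\rho=320\ln(2K)$ for a joint certificate whose partition is extendable;
\item $\rho=320\ln^2(2K)$ for an arbitrary joint certificate.
\end{enumerate}
In particular, every upper bound on Problem~\eqref{eq:problem} proved by such a certificate is at least the optimal value under affine rules for the uncertainty set $\ball/\rho$.
\end{theorem}

The proof finds one cell that is wide in almost all directions. The natural choice would be the cell of largest measure. However, a Gaussian measure concentrated in $\ball$ has standard deviation of order at most $l^{-1/2}$ in a typical direction, and it only yields a width of that order. We use a Gaussian measure with standard deviation of order $1/\kappa$, which in high dimension lies almost entirely \emph{outside} $\ball$. This requires two tools.
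\begin{enumerate}
\item An extension theorem, which shows that the cells can be prolonged to cover most of this measure.
\item An entropy estimate, which shows that the prolonged cell of largest measure contains a wide ball that lies inside $\ball$.
\end{enumerate}

\subsection{Extending a Convex Partition}

If we prolong the walls between the cells, gaps may open outside the body. The following theorem shows that a small number of halfspaces cut off all the gaps. Its proof uses a halving scheme in the spirit of the clique versus stable set protocol of \citet{Yannakakis91}.

\begin{theorem}\label{thm:extension}
Let $U\subset\real^l$ be any compact convex set with nonempty interior. Given a convex partition of $U$, let $P_1,\dots,P_K$ be its cells with nonempty interior. There are pairwise disjoint open polyhedra $\hat P_1,\dots,\hat P_K$ and a polyhedron $Q\supseteq U$ such that
\begin{enumerate}[label=(\roman*)]
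\item $\hat P_p\cap\inter U=\inter P_p$ for every $p$;
\item $Q$ is defined by at most $K^{2\log_2(2K)}$ inequalities;
\item the sets $\hat P_p$ cover $Q$, apart from a subset of finitely many hyperplanes.
\end{enumerate}
\end{theorem}

\begin{proof}
For each pair $p\ne q$, choose opposite open halfspaces $H_{pq}\supseteq\inter P_p$ and $H_{qp}\supseteq\inter P_q$. Different pairs may use the same hyperplane. Put
\begin{equation*}
\hat P_p=\bigcap_{q\ne p}H_{pq}.
\end{equation*}
These sets are pairwise disjoint. The closures of $P_1,\dots,P_K$ cover $U$, and $\hat P_p$ misses the closure of $P_q$ for $q\ne p$. Hence the open set $\hat P_p\cap\inter U$ lies in the closure of $P_p$, and so in $\inter P_p$. The reverse inclusion is clear, which proves (i).

Call a point \emph{generic} if it lies on none of the chosen hyperplanes. Every generic point of $U$ belongs to some $\hat P_p$.

\smallskip\noindent\emph{Step 1: a tree of regions.}
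We build a rooted tree whose nodes are pairs $(F,S)$. Here $F$ is an open polyhedron, possibly empty, $S\subseteq\{1,\dots,K\}$, and
\begin{equation}\label{eq:invariant}
F\cap\hat P_i=\emptyset\quad\text{for all }i\notin S .
\end{equation}
The root is $(\real^l,\{1,\dots,K\})$. At a node $(F,S)$, for each of the chosen halfspaces $H$ let
\begin{equation*}
S(H)=\{i\in S:\hat P_i\subseteq H\},
\end{equation*}
and call $H$ \emph{heavy} if $|S(H)|>|S|/2$. The \emph{core} of the node is the intersection of $F$ with all heavy halfspaces.

A node with $S=\emptyset$ is a leaf. Every other node has one child for each ordered pair $(q,p)$ with $q\ne p$. Writing $H=H_{qp}$, this child is
\begin{align}
&\big(F\cap H_{pq},\ S\setminus S(H)\big)&&\text{if $H$ is heavy},\label{eq:childA}\\
&\Big(F\cap H\cap\bigcap_{i\ne p:\,H_{ip}\ne H}H_{pi},\ S(H)\Big)&&\text{if $H$ is not heavy}.\label{eq:childB}
\end{align}
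Child \eqref{eq:childA} satisfies \eqref{eq:invariant} because $H_{pq}\cap H=\emptyset$. Suppose that $\hat P_i$ meets the region of child \eqref{eq:childB}. Then $i\in S$, and $i\ne p$ because $\hat P_p\cap H=\emptyset$. Moreover $H_{ip}=H$, since otherwise the region lies in $H_{pi}$, which misses $\hat P_i$. Thus $i\in S(H)$, and this child satisfies \eqref{eq:invariant} too.

In both cases the child has at most $|S|/2$ indices. The depth of the tree is therefore at most $L=\lfloor\log_2K\rfloor+1$, and the number of nodes is at most
\begin{equation*}
\sum_{j=0}^L(K^2-K)^j\le(K^2-K+1)^L\le K^{2\log_2(2K)} .
\end{equation*}

\smallskip\noindent\emph{Step 2: the polyhedron.}
Every core is open and convex. For each nonempty core that misses $\inter U$, choose a closed halfspace that contains $U$ and misses this core. Let $Q$ be the intersection of these halfspaces. Then $Q\supseteq U$, statement (ii) holds, and
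\begin{equation}\label{eq:core}
\text{every core that meets $Q$ also meets $\inter U$.}
\end{equation}

\smallskip\noindent\emph{Step 3: there are no gaps in $Q$.}
Call a generic point of $Q$ \emph{uncovered} if it lies in no $\hat P_p$, and suppose that such a point exists. Among the nodes $(F,S)$ for which $F$ contains an uncovered point, choose one with $|S|$ minimal. Let $\bu\in F$ be uncovered.

If $\bu$ were outside a heavy halfspace, it would lie in a child \eqref{eq:childA}, contrary to minimality. So $\bu$ lies in the core. By \eqref{eq:core}, the core meets $\inter U$ in a nonempty open set. Choose a generic point $\bv$ in this set such that no point of the segment $[\bv,\bu]$ lies on two distinct chosen hyperplanes. This is possible because the excluded points lie in finitely many hyperplanes, namely the chosen ones and those spanned by $\bu$ and an intersection of two chosen ones.

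The segment lies in $F\cap Q$. Its generic points form finitely many intervals, and each interval either lies in one $\hat P_p$ or consists of uncovered points. The interval of $\bv$ is of the first kind, and that of $\bu$ is of the second. Going from $\bv$ to $\bu$, we therefore find an interval $I\subseteq\hat P_p$ that is followed immediately by an uncovered interval $J$. By \eqref{eq:invariant} we have $p\in S$, so $S\ne\emptyset$.

Exactly one of the hyperplanes separates $I$ from $J$. Since $J$ misses $\hat P_p$, we have $J\subseteq H:=H_{qp}$ for some $q\ne p$, and $J\subseteq H_{pi}$ whenever $H_{ip}\ne H$. The segment crosses the boundary of $H$ only once, so $\bv\notin H$. But $\bv$ lies in every heavy halfspace, and hence $H$ is not heavy. It follows that $J$ lies in the region of the child \eqref{eq:childB} for the pair $(q,p)$. This contradicts the minimality of $|S|$ and proves (iii).
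\end{proof}

\subsection{Finding a Wide Cell}

We use three classical facts.
\begin{enumerate}[label=(F\arabic*)]
\item Among densities with a given covariance matrix, the Gaussian density has the largest entropy.
\item One-dimensional marginals of a log-concave density are log-concave \citep{Prekopa73}.
\item A nonnegative random variable with a log-concave density has standard deviation at most its mean \citep{BP65}.
\end{enumerate}
The use of such facts to place a covariance ellipsoid inside a convex set is standard; compare \citet{KLS95}.

\begin{theorem}\label{thm:cell}
In every convex partition of $\ball\subset\real^l$ into $K$ cells, some cell contains a set $\bv+\delta(\ball\cap E)$, where $E$ is a linear subspace of codimension at most $4\kappa$ and $\delta=1/(6\kappa)$. If the partition is extendable, the same holds with $\delta=1/(6\sqrt\kappa)$.
\end{theorem}

\begin{proof}
Let $\gamma$ be the Gaussian measure with mean zero and covariance $\sigma^2\mathbf I$, where $\sigma=2\delta$. We first find an open convex set $\hat P$ such that $\gamma(\hat P)\ge1/(2K)$ and $\hat P\cap\inter\ball$ lies in a single cell.

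If the partition is extendable, we take the interior of an extended cell of largest measure. In the general case we apply Theorem~\ref{thm:extension}. The polyhedron $Q$ is an intersection of at most $e^{3\kappa^2}$ halfspaces, each containing $\ball$. The complement of each has measure at most $e^{-1/(2\sigma^2)}=e^{-9\kappa^2/2}$. Therefore
\begin{equation*}
\gamma(Q)\ge1-e^{-3\kappa^2/2}\ge\tfrac12 ,
\end{equation*}
and one of the sets $\hat P_p$ has the required properties.

Let $\mu$ be $\gamma$ conditioned on $\hat P$. It has a log-concave density, a mean $\bv$, and a positive definite covariance matrix $\bSigma$, whose eigenvalues we write as $\sigma^2\lambda_1,\dots,\sigma^2\lambda_l$. The relative entropy of $\mu$ with respect to $\gamma$ equals $-\ln\gamma(\hat P)\le\kappa$. By (F1), it is at least the relative entropy of the Gaussian measure with the same mean and covariance. Thus
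\begin{equation}\label{eq:entropy}
\frac{\norm{\bv}^2}{2\sigma^2}+\frac12\sum_{i=1}^l(\lambda_i-1-\ln\lambda_i)\le\kappa .
\end{equation}
All terms are nonnegative, and each $\lambda_i\le1/4$ contributes more than $1/4$. Hence the span $E$ of the eigenvectors with $\lambda_i>1/4$ has codimension at most $4\kappa$.

Let $\bPi$ be the orthogonal projection on $E$, and let $\{\bu:\bn^T\bu<\eta\}$ be any open halfspace containing $\hat P$. Facts (F2) and (F3), applied to $\eta-\bn^T\bu$ under $\mu$, give
\begin{equation*}
\eta-\bn^T\bv\ \ge\ \sqrt{\bn^T\bSigma\bn}\ >\ \frac\sigma2\norm{\bPi\bn}=\delta\norm{\bPi\bn}.
\end{equation*}
So this halfspace contains $\bv+\delta(\ball\cap E)$. Since $\hat P$ is the intersection of such halfspaces, it contains this set as well.

Finally, \eqref{eq:entropy} gives $\norm{\bv}\le2\delta\sqrt{2\kappa}$. For both values of $\delta$ we have $\norm{\bv}<0.6$ and $\delta<0.25$, because $\kappa\ge\ln2$. Thus $\bv+\delta(\ball\cap E)\subseteq\hat P\cap\inter\ball$, which lies in one cell.
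\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

In all four cases the certificate shows that $(\bx,\theta)$ is valid on $\ball$.

\begin{proof}[Proof of (i)]
Restrict the partition to $\ball$ and apply Theorem~\ref{thm:cell}. We obtain an affine rule $\by^1$ on $\bv+\delta(\ball\cap E)$, where $\delta=1/(6\kappa)$ and $k=\dim E^\perp\le4\kappa$. Since $-\bv\in\ball$, there is $\by^2\in Y(\bx,-\bv)$ of cost at most $\theta$.

If $k\ge1$, a regular simplex inscribed in $\ball\cap E^\perp$ contains $(\ball\cap E^\perp)/k$. Interpolating recourse decisions of cost at most $\theta$ at its vertices gives an affine rule $\by^3$ on $(\ball\cap E^\perp)/(4\kappa)$. If $k=0$, a constant rule serves as $\by^3$.

With $\bPi$ the orthogonal projection on $E$, define
\begin{equation}\label{eq:rule}
\by(\bu)=\tfrac38\,\by^1\big(\bv+\tfrac83\bPi\bu\big)+\tfrac38\,\by^2+\tfrac14\,\by^3\big(4(\bu-\bPi\bu)\big).
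\end{equation}
For $\norm{\bu}\le1/(16\kappa)$, the arguments of $\by^1$ and $\by^3$ lie in the sets on which they are rules. Moreover,
\begin{equation*}
\tfrac38\big(\bv+\tfrac83\bPi\bu\big)+\tfrac38(-\bv)+\tfrac14\cdot4(\bu-\bPi\bu)=\bu .
\end{equation*}
The constraints and the cost are linear in $(\bu,\by)$, so \eqref{eq:rule} is an affine rule on $\ball/(16\kappa)$.
\end{proof}

\begin{proof}[Proof of (ii)--(iv)]
We verify the hypothesis of Lemma~\ref{lem:farkas}. Let $\omega(\bz)=\bw^\circ+\bM\bz$ map $\ball$ into $W$, and put
\begin{equation*}
g(\bu,\bz)=f(\bu,\omega(\bz)),\qquad g_0=g(\bzero,\bzero),\qquad \bG=\bC^T\bM .
\end{equation*}
The function $g$ is affine in each argument, its bilinear part is $\bu^T\bG\bz$, and it is nonnegative on $\ball\times\ball$. For $\bu,\bz\in\ball$, the two values $g(\bzero,\pm\bz)$ sum to $2g_0$, and the four values $g(\pm\bu,\pm\bz)$ sum to $4g_0$. Also $g(\bu,\bz)+g(-\bu,-\bz)=2g_0+2\bu^T\bG\bz$. Hence
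\begin{equation}\label{eq:basic}
g(\bzero,\bz)\le2g_0,\qquad g(\bu,\bz)\le4g_0,\qquad|\bu^T\bG\bz|\le g_0 .
\end{equation}
For a subspace $T\subseteq\real^l$ with orthonormal basis $(\bh_i)$, write $\tr_T\bG=\sum_i\bh_i^T\bG\bh_i$. The last inequality in \eqref{eq:basic} gives
\begin{equation}\label{eq:split}
|\tr\bG|\le|\tr_T\bG|+(l-\dim T)\,g_0 .
\end{equation}

The preimage of a convex partition under an affine map is a convex partition, and extendability is preserved. We keep the names $\alpha_j,\beta_j$ for the factors in \eqref{eq:product} after the substitution $\bw=\omega(\bz)$. We also use the following observation. If an affine function $\alpha$ is nonnegative on $\bv+\delta(\ball\cap E)$, and $\bPi$ is the orthogonal projection on $E$, then
\begin{equation}\label{eq:gradient}
\norm{\bPi\nabla\alpha}\le\alpha(\bv)/\delta .
\end{equation}

\smallskip\noindent\emph{Dual certificates.}
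Pull the partition of $W$ back to $\ball$ through $\omega$. By Theorem~\ref{thm:cell}, some cell contains $\bv+\delta(\ball\cap E)$ with $\delta=1/(6\kappa)$. For $\bu\in\ball$ and $\bz$ in this cell, $g(\bu,\bz)=\sum_j\alpha_j(\bu)\beta_j(\bz)$. Each $\alpha_j$ is nonnegative on $\ball$, so $\norm{\nabla\alpha_j}\le\alpha_j(\bzero)$. Differentiating in the directions of $E$ and using \eqref{eq:gradient} and \eqref{eq:basic}, we get
\begin{equation*}
|\tr_E\bG|=\Big|\sum_j(\bPi\nabla\alpha_j)^T(\bPi\nabla\beta_j)\Big|
\le\frac1\delta\sum_j\alpha_j(\bzero)\beta_j(\bv)=\frac{g(\bzero,\bv)}{\delta}\le12\kappa g_0 .
\end{equation*}
By \eqref{eq:split}, inequality \eqref{eq:trace} holds with $\Lambda=16\kappa$. Since $32\kappa+1<34\kappa$, Lemma~\ref{lem:farkas} gives (ii).

\smallskip\noindent\emph{Joint certificates.}
Pull the partition of $U\times W$ back to the unit ball of $\real^{2l}$ through the map $(\bu,\bz)\mapsto(\bu,\omega(\bz))$. By Theorem~\ref{thm:cell}, some cell contains $\bv+\delta(\ball\cap E)$, where now $\bv\in\real^{2l}$ and $E\subseteq\real^{2l}$. The subspace
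\begin{equation*}
T=\{\bh\in\real^l:(\bh,\bzero)\in E,\ (\bzero,\bh)\in E\}
\end{equation*}
has codimension at most $8\kappa$. Let $(\bh_i)$ be an orthonormal basis of $T$. Denote by $\partial_i$ and $\partial_i'$ the derivatives in the directions $(\bh_i,\bzero)$ and $(\bzero,\bh_i)$, which together form an orthonormal system in $E$. Differentiating the certificate of the cell at $\bv$ gives
\begin{equation*}
\bh_i^T\bG\bh_i=\partial_i\partial_i'g=\sum_j\big(\partial_i\alpha_j\,\partial_i'\beta_j+\partial_i'\alpha_j\,\partial_i\beta_j\big).
\end{equation*}
We sum over $i$ and apply the Cauchy--Schwarz inequality, then \eqref{eq:gradient} and \eqref{eq:basic}:
\begin{equation*}
|\tr_T\bG|\le\sum_j\norm{\bPi\nabla\alpha_j}\norm{\bPi\nabla\beta_j}
\le\frac1{\delta^2}\sum_j\alpha_j(\bv)\beta_j(\bv)=\frac{g(\bv)}{\delta^2}\le\frac{4g_0}{\delta^2}.
\end{equation*}
By \eqref{eq:split}, inequality \eqref{eq:trace} holds with $\Lambda=4/\delta^2+8\kappa$. For an extendable partition, $2\Lambda+1=304\kappa+1<320\kappa$. In general, $2\Lambda+1=288\kappa^2+16\kappa+1<320\kappa^2$, since $\kappa\ge\ln2$. Lemma~\ref{lem:farkas} gives (iii) and (iv).
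\end{proof}

\begin{remark}\label{rem:scope}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Formula \eqref{eq:rule} does not require $\by^1$ to be affine. If each cell of a convex partition of $U$ carries a polynomial rule of degree at most $d$, with $d\ge1$, then there is a single polynomial rule of degree at most $d$ on $\ball/(16\kappa)$.
\item If $\ball\subseteq U\subseteq\Delta\ball$, then Theorem~\ref{thm:main} gives an affine rule on $U/(\Delta\rho)$. The bounds therefore hold, up to a constant, for polytopes that approximate an ellipsoid within a constant factor. For the budget set $\{\bu:\norm{\bu}_\infty\le1,\ \norm{\bu}_1\le\sqrt l\}$ one can take $\Delta=l^{1/4}$, and for the box $\Delta=\sqrt l$. We have not removed the factor $\Delta$ for these sets.
\end{enumerate}
\end{remark}

\section{Examples}\label{sec:examples}

We give three examples. The first has linear size and needs very many cells, the second shows that Theorem~\ref{thm:main} is nearly tight, and the third shows that it fails for overlapping cells.

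\subsection{Penalizing Absolute Deviations}

Let $U=\ball$, and let the second stage be $\min\{\be^T\by:\by\ge\bu,\ \by\ge-\bu\}$. It has $l$ variables and $2l$ constraints, and its worst-case cost is $\sqrt l$.

\begin{corollary}
Let $\tau\ge1$. A primal, dual, or extendable joint certificate of the bound $\theta=\tau\sqrt l$ for this problem has
$\ln(2K)\ge\sqrt l/(320\tau)$. An arbitrary joint certificate has $\ln^2(2K)\ge\sqrt l/(320\tau)$.
\end{corollary}

\begin{proof}
An affine rule on $r\ball$ satisfies $y_i(\bzero)=\frac12\big(y_i(r\be_i)+y_i(-r\be_i)\big)\ge r$ for every $i$. Hence $\theta\ge rl$. Taking $r=1/\rho$ in Theorem~\ref{thm:main} gives $\rho\ge\sqrt l/\tau$.
\end{proof}

\subsection{Recourse in Every Direction}\label{sec:tight}

Let $U=\ball$. Choose unit vectors $\bh^1,\dots,\bh^m$ that include all $\pm\be_i$ and whose convex hull contains $\ball/2$. Consider the second stage
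\begin{equation}\label{eq:net}
\min\Big\{\be^T\by:\ \sum_{j=1}^m y_j\bh^j=\bu,\ \by\ge\bzero\Big\}.
\end{equation}
Its value is at most $2\norm{\bu}$, so $\theta=2$ is valid on $\ball$.

An affine rule on $r\ball$ satisfies $\sum_j\bh^j(\nabla y_j)^T=\mathbf I$ and $y_j(\bzero)\ge r\norm{\nabla y_j}$. Taking the trace in the first relation, we obtain
\begin{equation}\label{eq:netaffine}
\theta\ge\sum_jy_j(\bzero)\ge r\sum_j(\nabla y_j)^T\bh^j=rl .
\end{equation}
Thus one affine rule overestimates the worst-case cost by a factor of at least $l/2$. By Theorem~\ref{thm:main}, a primal or dual certificate whose number of cells is polynomial in $l$ still overestimates it by a factor $\Omega(l/\log l)$.

\begin{proposition}\label{prop:tight}
For $l\ge3$ and $K=l^l$, Problem~\eqref{eq:net} has a primal certificate of the bound $\theta=5$ with at most $K$ cells, obtained by hyperplane splits. An affine rule with this bound on $\ball/\rho$ requires $\rho\ge\ln K/(5\ln\ln K)$.
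\end{proposition}

\begin{proof}
Divide $[-1,1]^l$ into $l^l$ cubes of side $2/l$. The center $\bar\bu$ of a cube that meets $\ball$ has norm at most $2$, so it has a recourse decision of cost at most $4$. For $\bu$ in this cube, add the weights $\frac12\big(1/l\pm(u_i-\bar u_i)\big)\ge0$ on the columns $\pm\be_i$. This gives an affine rule of cost at most $5$ on the cube. By \eqref{eq:netaffine}, a single affine rule requires $\rho\ge l/5$. Finally, $l=\ln K/\ln l\ge\ln K/\ln\ln K$.
\end{proof}

\subsection{Overlapping Cells}

Suppose now that the joint cells only have to cover their domain. Then $l$ cells verify every pair that is valid on $\ball$, up to a logarithmic shrinking factor.

\begin{proposition}\label{prop:cover}
Let Assumption~\ref{ass:dual} hold, let $(\bx,\theta)$ be valid on $\ball$, and let $K\ge1$. Put $s=16\big(l/K+\ln(2l)\big)$. Then $(\ball/s)\times W$ is the union of $K$ convex sets, each of which has a product certificate.
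\end{proposition}

The proof is given in Appendix~\ref{appx:cover}. Apply the proposition to Problem~\eqref{eq:net} with $\theta=2$, in a dimension with $l/\ln(2l)\ge K$. The cells verify a ball of radius $1/s\ge K/(32l)$. By \eqref{eq:netaffine}, an affine rule verifies a radius of at most $2/l$. The ratio is at least $K/64$, whereas disjoint cells achieve at most $320\ln^2(2K)$.

Proposition~\ref{prop:cover} does not give an efficient verification method. The proof that its cells cover the domain uses the validity of $(\bx,\theta)$.

\section{Conclusions}\label{sec:conclusions}

For Problem~\eqref{eq:problem} with ellipsoidal uncertainty and a nonempty dual set, we bounded the gain from partitioning regardless of how the cells are chosen. A convex partition of the uncertainty set or of the dual set, with affine rules on its cells, needs $e^{\Omega(\rho)}$ cells to improve on one affine rule by a large factor $\rho$ in the radius. The same holds for any splitting tree that mixes the two sets. For arbitrary joint partitions with product certificates, the bound is $e^{\Omega(\sqrt\rho)}$.

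These bounds leave room for the improvements by a constant factor that matter in many applications. A larger gain from a moderate number of cells requires a change in the certificate itself, such as nonlinear rules or overlapping cells. We leave open whether arbitrary convex partitions obey a polylogarithmic bound for every centrally symmetric uncertainty set, and whether the number of inequalities in Theorem~\ref{thm:extension} can be made polynomial in $K$.

\appendix
\section{Proof of Proposition~\ref{prop:cover}}\label{appx:cover}

\begin{proof}
Put $t=2\sqrt{1/K+\ln(2l)/l}$, so that $s=4t^2l$. We first show that there are orthogonal matrices $\bO_1,\dots,\bO_K$ with
\begin{equation}\label{eq:flat}
\sum_{k=1}^K\norm{\bO_k\bh}_\infty\le Kt\norm{\bh}\quad\text{for all }\bh\in\real^l .
\end{equation}
Estimates of this type for averages of rotated norms are classical \citep{LMS98}, and we include a short argument.

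Draw the matrices independently and uniformly. Choose one row and one sign for each matrix, and let $\bn$ be the sum of the $K$ signed rows. There are $(2l)^K$ such choices, and \eqref{eq:flat} holds if all of them satisfy $\norm{\bn}\le Kt$. For a fixed choice, the summands are independent and uniform on the sphere. Comparing their even moments with Gaussian moments gives $\mathbb E\,e^{\bz^T\bn}\le e^{K\norm{\bz}^2/(2l)}$ for every $\bz$. We average this inequality over a centered Gaussian $\bz$ with covariance $\frac{l}{2K}\mathbf I$ and obtain
\begin{equation*}
\mathbb E\,e^{l\norm{\bn}^2/(4K)}\le2^{l/2}.
\end{equation*}
Since $lKt^2/4=l+K\ln(2l)$, Markov's inequality gives $\Pr(\norm{\bn}>Kt)\le2^{l/2}e^{-l}(2l)^{-K}$. By a union bound, \eqref{eq:flat} holds with positive probability.

Write $f_0(\bw)=f(\bzero,\bw)$. Validity on $\ball$ means that $\norm{\bC^T\bw}\le f_0(\bw)$ for all $\bw\in W$. Define the convex sets
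\begin{equation*}
P_k=\big\{\bu\in\ball/s:\norm{\bO_k\bu}_\infty\le2t/s\big\}\times
\big\{\bw\in W:\norm{\bO_k\bC^T\bw}_\infty\le2tf_0(\bw)\big\}.
\end{equation*}
Let $(\bu,\bw)\in(\ball/s)\times W$. The vectors $s\bu$ and $\bC^T\bw/f_0(\bw)$ lie in $\ball$, where the second is taken to be $\bzero$ if $f_0(\bw)=0$. Adding \eqref{eq:flat} for these two vectors shows that, for some $k$, both of their images under $\bO_k$ have maximum norm at most $2t$. Then $(\bu,\bw)\in P_k$, so the sets cover $(\ball/s)\times W$.

Finally,
\begin{equation*}
\frac12\sum_{i=1}^l\sum_{\epsilon=\pm1}
\Big(\frac{2t}{s}+\epsilon(\bO_k\bu)_i\Big)\Big(2tf_0(\bw)+\epsilon(\bO_k\bC^T\bw)_i\Big)
=\frac{4t^2l}{s}f_0(\bw)+\bu^T\bC^T\bw=f(\bu,\bw).
\end{equation*}
Every factor is affine and nonnegative on $P_k$, so this is a product certificate.
\end{proof}

\end{document}
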